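# How Reusable Is Data Exhaust? The Minimax Regret of Contextual Bandits with an Analyst in the Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

The data exhaust of a contextual bandit is used twice: analysts mine it for new candidate policies, and the same log then helps decide which candidate to deploy. We determine the minimax regret of this loop, up to factors of $\log T$, for arbitrary action spaces. The candidates are $\tau$-smooth policies from a class of size $e^d$ which is unknown to the learner, and the analyst presents at most $S$ successive menus of them. The minimax regret against the best current candidate is
$$\widetilde\Theta\Big(\min\big\{\sqrt{S\tau dT},\ \ (\tau T)^{3/5}d^{2/5},\ \ (\tau d)^{1/3}T^{2/3}\big\}\Big).$$
Thus, for up to about $T^{1/5}$ model updates, no use of the exhaust improves in the worst case on deleting it. Past that point further updates are free, and a new algorithm attains $T^{3/5}$ regret where importance-weighted model selection gives $T^{2/3}$.

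## 1 Introduction

A log is written once and read many times. On an experimentation platform, the people who read it train new models on it, and those models go on to write the next part of the log. The value of data exhaust therefore shows up in the performance of the whole loop.

Rucker, Zhu and Mineiro (2023) made reusable exhaust a design goal for infinite action contextual bandits. Their algorithm, CappedIGW, produces well-defined importance weights at essentially no cost in smoothed regret. They predicted that such a free lunch is the exception, and that online regret and offline utility must in general conflict.

We study this prediction for the full loop, measuring offline utility by the online regret it saves. An analyst who sees all of the exhaust keeps revising a menu of candidate policies, and the learner must keep up with the best candidate on the current menu. If exhaust were perfectly reusable, a candidate that arrives late would cost no more than one known from the start, and regret would be of order $\sqrt T$. With full feedback this is true, by uniform convergence. With bandit feedback, the best guarantees we know of are $\sqrt{ST}$ for $S$ menus, by restarting, and $T^{2/3}$, by logging uniformly and importance weighting. We show that the correct exponent is $3/5$.

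**Contributions.** Our two results match in every parameter, up to factors of $\log T$.

1. In Section 3.2 we present PatchedEXP4, which has regret $\widetilde O((\tau T)^{3/5}d^{2/5})$ even if the menu is replaced in every round. It needs no realizability and deploys only policies on the current menu. It is not computationally efficient.
2. In Section 4 we prove the lower bound. It holds when menus only grow, and for learners which play arbitrary actions and log anything they wish. The construction shows that an analyst confined to a small fixed class can still make the entire exhaust uninformative about which new candidate is best.

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max(z,0)$. Logarithms are natural unless a base is shown. The symbols $O$ and $\Omega$ hide universal constants, and a tilde also hides powers of $\log T$.

### 2.1 Contextual Bandits with Smooth Policies

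Let $\mathcal X$ be a context space and $\mathcal A$ an action space with base probability measure $\mu$. Contexts and loss functions $(x_t,\ell_t)$, with $\ell_t:\mathcal A\to[0,1]$, are i.i.d. from an unknown distribution $\mathcal D$. Put $f^\star(x,a)=\mathbb E[\ell_t(a)\mid x_t=x]$. For a function $g$ on $\mathcal X\times\mathcal A$, let
$$\langle g\rangle=\mathbb E_{x\sim\mathcal D}\int g(x,a)\,d\mu(a).$$
A *$\tau$-smooth policy* is a measurable $\pi:\mathcal X\times\mathcal A\to[0,\tau]$ such that each $\pi(x,\cdot)$ is a probability density with respect to $\mu$. Its loss is $L(\pi)=\langle\pi f^\star\rangle$. With $K$ actions and uniform $\mu$, every policy is $K$-smooth.

### 2.2 The Analyst

**Assumption 1 (Hidden class).** There is a set $\Pi$ of at most $N$ $\tau$-smooth policies, fixed before the interaction, which contains every policy the analyst can propose. We write $d=\log N$, and assume $T\ge3$ and $N\ge 3T$.

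The learner knows $T$, $\tau$ and $N$, but not $\Pi$. One can think of $\Pi$ as all possible outputs of a modeling pipeline whose features and architectures the learner does not have. In each round $t\in[T]$:

1. The analyst, knowing $\mathcal D$ and the entire past, announces a nonempty ordered *menu* $\Pi_t\subseteq\Pi$. The learner can evaluate these policies anywhere.
2. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$.

The analyst *uses $S$ menus* if $\Pi_t\ne\Pi_{t-1}$ in at most $S-1$ rounds. The case $S=T$ is unrestricted.

### 2.3 Regret

With $L^\star_t=\min_{\pi\in\Pi_t}L(\pi)$, define
$$\mathbf{Reg}(T)=\mathbb E\sum_{t=1}^T\big(f^\star(x_t,a_t)-L_t^\star\big).$$
If every menu contains an optimal $\tau$-smooth policy, this is the smoothed regret of Zhu and Mineiro (2022). Let $\mathbf{Reg}^\star(T,\tau,d,S)$ be the minimax value of $\mathbf{Reg}(T)$ over distributions, classes and analysts using $S$ menus, on the worst spaces $(\mathcal X,\mathcal A,\mu)$.

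Two relaxations make the problem easy. If all of $\ell_t$ is observed, empirical risk minimization over the menu has regret $O(\sqrt{dT})$. If $\Pi$ is disclosed, EXP4 over $\Pi$ has regret $O(\sqrt{\tau dT})$. Neither bound depends on $S$.

## 3 Algorithms

### 3.1 Background: Restarting and Uniform Logging

There are two standard responses to a changing menu. One is to restart EXP4 (Auer et al., 2002) after every change. The other is to log some actions drawn from $\mu$ and rank all later candidates by importance weighting (Langford and Zhang, 2007).

**Proposition 1.** *Restarting achieves $\mathbf{Reg}(T)=O(\sqrt{S\tau dT})$. Uniform logging achieves $\mathbf{Reg}(T)=O((\tau d)^{1/3}T^{2/3})$.*

*Proof.* See Appendix A. ∎

**The Problems.** Both methods ignore most of the exhaust. There are two obstacles to using the rest.

- **Logged weights are large.** A new candidate may play actions that were unlikely in most earlier rounds, even if the log as a whole covers them well.
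- **Pooled weights are biased.** One could weight each record by the total coverage of its context–action pair. That total depends on later deployments, which the analyst influenced after reading the record.

### 3.2 New Approach: PatchedEXP4

We use a pooled estimator and accept that it is biased. The weights are arranged so that the analyst has little room to exploit the bias, and a short list of corrections removes it. Fix an integer $2\le B\le\sqrt T$ and set
$$\mathsf{lo}=\frac{2T}{B^2},\qquad \mathsf{hi}=\frac TB,\qquad \eta=\frac T{B^3},\qquad \varepsilon=\frac{9d}{\eta},\qquad \omega=2+2\log B .$$

**Capped weights.** Let $\pi_s$ be the policy deployed in round $s$, and let $n_t=\sum_{s<t}\pi_s/\tau$, a function on $\mathcal X\times\mathcal A$. For $k\in\{\mathsf{lo},\mathsf{hi}\}$ define, with $0/0=0$,
$$c^k_t=\min\{1,n_t/k\},\qquad w_s^k=\frac{c^k_{s+1}-c^k_s}{\pi_s}\in\Big[0,\frac1{\tau k}\Big].$$
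These weights use the first $k$ units of coverage of each pair. They are determined before $x_s$ is drawn.

**The sketch.** We want to use $w^{\mathsf{hi}}$ where coverage is high and $w^{\mathsf{lo}}$ elsewhere. To give the boundary a short description, we *mark* each round independently with probability $1/\mathsf{hi}$ and put
$$\chi_t=\mathbb 1\Big\{\sum_{s<t,\ s\text{ marked}}\pi_s/\tau\ \ge\ \omega\Big\},\qquad c_t=\chi_tc_t^{\mathsf{hi}}+(1-\chi_t)c_t^{\mathsf{lo}} .$$
The evidence about a policy $\pi$ in round $t$ is the vector $\phi_{t,\pi}\in[0,1/\mathsf{lo}]^T$ with coordinates
$$\phi_{t,\pi}(s)=\mathbb 1\{s<t\}\ \ell_s(a_s)\ \Big[\pi\,\big(\chi_tw_s^{\mathsf{hi}}+(1-\chi_t)w_s^{\mathsf{lo}}\big)\Big](x_s,a_s).\tag{1}$$
The sum $\mathbf 1\cdot\phi_{t,\pi}$ estimates the covered loss $L_t(\pi):=\langle\pi f^\star c_t\rangle\le L(\pi)$. We give it the nominal width $b_t(\pi)=\varepsilon+\eta\|\phi_{t,\pi}\|^2$. The error can exceed this width, because $\chi_t$ depends on the data.

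**Patches.** A *patch* is a triple $(s,i,\sigma)\in[T]\times[N]\times\{\pm1\}$. Its vector is $2\eta\sigma\phi_{s,\pi}$, where $\pi$ is the $i$-th member of $\Pi_s$, or zero if there is no such member. An *expert* is a list of fewer than $B$ patches. There are at most $(2TN+1)^B\le e^{2Bd}$ experts.

Let $v_{e,t}$ be $\mathbf 1$ plus the vectors of those patches of expert $e$ that have $s\le t$. The expert reweights the exhaust by $v_{e,t}$ and recommends
$$\pi_{e,t}\in\operatorname*{argmin}_{\pi\in\Pi_t}\ \big\{v_{e,t}\cdot\phi_{t,\pi}-b_t(\pi)\big\}.\tag{2}$$

---
**Algorithm 1** PatchedEXP4

**Input:** $B$. Set $\nu=\sqrt{2Bd/(\tau T)}$. For $t=1,\dots,T$:

1. Receive $\Pi_t$ and compute the recommendations (2).
2. Let $Q_t(e)\propto\exp(-\nu\sum_{s<t}\widehat g_s(e))$ and $p_t=\sum_eQ_t(e)\pi_{e,t}$.
3. Draw $e\sim Q_t$ and deploy $\pi_t=\pi_{e,t}$. Observe $x_t$, play $a_t\sim\pi_t(x_t,\cdot)$, and observe $\ell_t(a_t)$.
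4. Form the surrogate loss $g_t=\tfrac12\ell_t(a_t)\,c_t(x_t,a_t)+\tfrac1B\chi_t(x_t,a_t)\in[0,1]$.
5. For every expert set $\widehat g_t(e)=g_t\,\pi_{e,t}(x_t,a_t)/(p_t(x_t,a_t)+\nu\tau)$.
6. Mark round $t$ with probability $1/\mathsf{hi}$.

---

**Theorem 1.** *Against every analyst, Algorithm 1 ensures*
$$\mathbf{Reg}(T)=O\Big(dB^3+\frac{\tau T\log B}{B^2}\Big).$$
*Hence regret $O\big((\tau T\log T)^{3/5}d^{2/5}\big)$ is achievable for every $S$.*

*Proof.* See Appendix B. ∎

To see where the exponent comes from, ignore $\tau$, $d$ and logarithms, and take $T=B^5$. The target accuracy is $B^{-2}$, which coverage $\mathsf{hi}=B^4$ provides. A typical deployed policy puts mass only $1/B$ outside the highly covered region, and for that part coverage $\mathsf{lo}\approx B^3$ suffices. The boundary is described by about $B$ policies, and Lemma 3 shows that $B$ patches then repair every estimate in every round. Learning the right patches costs $\sqrt{TB}=B^3$.

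## 4 A Matching Lower Bound

Define the effective number of menus
$$S_\star=\min\Big\{S,\ \Big(\frac{\tau T}d\Big)^{1/5},\ \Big(\frac T{\tau d}\Big)^{1/3}\Big\}.$$

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $\tau\ge2$, $S\ge1$ and $C\log^3T\le d\le T/\tau$. On a finite context space with $\lfloor\tau\rfloor$ actions, for every learner there are a distribution, a hidden class and an analyst using $S$ menus such that*
$$\mathbf{Reg}(T)\ge c\,\frac{\sqrt{S_\star\tau dT}}{\log^{3/2}T}.$$
*The contexts are uniform, the losses are deterministic given the context, and $\Pi_1\subseteq\Pi_2\subseteq\cdots$.*

*Proof.* See Appendix C. ∎

Replacing the actions by equal subintervals gives the same bound on $[0,1]$ with Lebesgue measure.

Informally, the construction for $T=B^5$ has $B$ phases. In each phase the analyst adds about $B^2$ candidates, one of which is good. Each candidate has a *private* part of mass $B^{-2}$, which the other new candidates do not play, and a neutral *shared* part of mass $1/B$. Finding the good candidate from fresh data costs regret $B^2$, for a total of $B^3$.

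The exhaust should make this search unnecessary, because each private part may already contain about $B$ records. However, which points of a candidate are private is determined by the *other* candidates. By choosing them suitably, the analyst moves the good candidate's surplus of $B$ favorable records into its shared part. Among the $B^2$ records there, the surplus is one standard deviation and is easily cancelled.

This move takes about $B$ bits of dependence on the data, far more than one policy from a small class can carry. We route it as a flow through a binary tree, so that each candidate carries only polylogarithmically many bits.

Proposition 1 and Theorems 1 and 2 together give the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$\mathbf{Reg}^\star(T,\tau,d,S)=\widetilde\Theta\big(\sqrt{S_\star\tau dT}\big)=\widetilde\Theta\Big(\min\big\{\sqrt{S\tau dT},\ (\tau T)^{3/5}d^{2/5},\ (\tau d)^{1/3}T^{2/3}\big\}\Big).$$
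*For an unrestricted analyst, the middle term is the smallest exactly when $T\ge\tau^4d$.*

## 5 Additional Related Work

**Regret and offline utility.** Simchi-Levi and Wang (2023) and Krishnamurthy et al. (2023) trade cumulative regret against a single downstream task. Douglas et al. (2026) design logging policies for evaluation. Zhan et al. (2021) and Bibaut et al. (2021) learn policies from adaptively collected logs. In these works no outside analyst feeds new policies back into the experiment.

**Changing sets of policies.** Our benchmark is the best available option, as in stochastic sleeping bandits (Kleinberg et al., 2010), whose bounds are polynomial in the number of options. Mourtada and Maillard (2017) treat growing sets of experts with full feedback. Under bandit feedback, interval regret (Luo et al., 2018) and advice from sleeping experts (Nguyen and Mehta, 2024) compete with one comparator at a time. Summed over $S$ comparators, these guarantees do not improve on restarting.

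**Adaptivity.** The closest phenomenon we know of is in linear bandits. There Jin (2026) shows that adaptively chosen menus of $K$ arms cost a factor $K^{1/4}$ when $K$ is at most the dimension, while the rate remains $\sqrt T$. Adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015) considers unrestricted queries and limits access to the data. Our analyst has full access and a limited class, which would be harmless with full feedback.

**Borrowed techniques.** Steps 2, 3 and 5 of Algorithm 1 are EXP4-IX (Neu, 2015), applied to smooth policies as in Krishnamurthy et al. (2020). Capped counts with optimism go back to R-max (Brafman and Tennenholtz, 2002), and our counting argument resembles that of Xie et al. (2023). Controlling adaptivity by description length follows Dwork et al. (2015). Correcting an estimate only on its mistakes follows the perceptron and Hardt and Rothblum (2010). Turning mistake lists into experts is due to Ben-David et al. (2009). The lower bound uses the designs of Nisan and Wigderson (1994), selection from a random codebook as in Harsha et al. (2010), and the change of measure of Auer et al. (2002).

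## 6 Discussion

For the full production loop, the conflict predicted by Rucker et al. (2023) is real: no algorithm has exhaust reusable enough to preserve $\sqrt T$ regret. It is also bounded, since any number of model updates costs no more than about $(\tau T/d)^{1/5}$ restarts.

The results are statistical and worst-case. Algorithm 1 enumerates $e^{O(Bd)}$ experts, and we do not know whether $T^{3/5}$ can be attained with an optimization oracle. The analyst of Theorem 2 is adversarial, and benign analysts may permit better rates. The exact logarithmic factors and the range $d\ll\log^3T$ remain open.

## Appendix A. Background: Exponential Weights with Smooth Advice

We need the EXP4-IX guarantee with the minimum inside the expectation, since our good expert depends on the data. Suppose that the $\tau$-smooth recommendations $\pi_{e,t}$, and the rule mapping $(x_t,\ell_t(a_t),a_t)$ to $g_t\in[0,1]$, are determined before the learner's draw in round $t$. Let $\mathbb E_t$ condition on the history up to that point. Let $G_t(\pi)$ be the conditional mean of $g_t$ if $\pi$ is deployed.

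**Lemma 1 (after Neu, 2015).** *With at most $e^\Lambda$ experts and $\nu=\sqrt{\Lambda/(\tau T)}$, steps 2, 3 and 5 of Algorithm 1 ensure*
$$\mathbb E\Big[\sum_tG_t(\pi_t)-\min_e\sum_tG_t(\pi_{e,t})\Big]\le4\sqrt{\tau T\Lambda}.$$

*Proof.* Exponential weights on nonnegative losses satisfies
$$\sum_tQ_t\cdot\widehat g_t-\min_e\sum_t\widehat g_t(e)\le\frac\Lambda\nu+\frac\nu2\sum_tQ_t\cdot\widehat g_t^{\,2}.$$
Given the history and $x_t$, the action has density $p_t$. Since $\pi_{e,t}\le\tau$, we have $Q_t\cdot\widehat g_t^{\,2}\le\tau/p_t(x_t,a_t)$, whose conditional mean is at most $\tau$. Since $p^2/(p+\nu\tau)\ge p-\nu\tau$, we also have $\mathbb E_t[Q_t\cdot\widehat g_t]\ge\mathbb E_tG_t(\pi_t)-\nu\tau$.

Fix $e$ and let $z=\nu g_t\pi_{e,t}(x_t,a_t)/p_t(x_t,a_t)$. Then $\nu\widehat g_t(e)\le z/(1+z)\le\log(1+z)$, so $\mathbb E_t\exp(\nu\widehat g_t(e))\le\exp(\nu G_t(\pi_{e,t}))$. Summing the resulting supermartingales over $e$ and applying Jensen's inequality gives
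$$\mathbb E\max_e\sum_t\big(\widehat g_t(e)-G_t(\pi_{e,t})\big)\le\Lambda/\nu.$$
The total is at most $2\Lambda/\nu+\frac32\nu\tau T$. ∎

*Proof of Proposition 1.* Apply Lemma 1 with $g_t=\ell_t(a_t)$ and experts $(i_1,\dots,i_S)\in[N]^S$. Such an expert recommends member $i_j$ of the $j$-th menu, or its first member if there is no member $i_j$. The weights factor over menus, so this is restarting, and $\Lambda=Sd$.

For uniform logging we may assume $T\ge\tau d$. Draw the first $n=\lceil(\tau d)^{1/3}T^{2/3}\rceil\ge\tau d$ actions from $\mu$. The variables $\pi(x_s,a_s)\ell_s(a_s)\in[0,\tau]$ have mean $L(\pi)$ and second moment at most $\tau$. By Bernstein's inequality, the expected largest error of their averages over $\Pi$ is $O(\sqrt{\tau d/n})$. Deploying the empirical minimizer on each later menu gives regret $n+O(T\sqrt{\tau d/n})$. ∎

## Appendix B. Proof of Theorem 1

We first show that some expert is accurate in all rounds, and then bound the cost of optimism. Write $u_t(\pi)=\langle\pi(1-\chi_t)\rangle$.

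### B.1 Few patches suffice

**Lemma 2.** *With probability at least $1-3e^{-B}$, both of the following hold.*

*(a) For every sequence $(t_i,\pi^i,\sigma_i)_{i\in[B]}$ in $[T]\times\Pi\times\{\pm1\}$, with $\Phi=\sum_i\sigma_i\phi_{t_i,\pi^i}$,*
$$\sum_i\sigma_iL_{t_i}(\pi^i)-\mathbf 1\cdot\Phi\le\eta\|\Phi\|^2+B\varepsilon.$$

*(b) For all $t$ and all $\pi\in\Pi$, we have $b_t(\pi)\le2\varepsilon+2/B^2+u_t(\pi)/B$.*

*Proof.* Call a set of at most $3B$ pairs in $[T]\times\Pi$ a *sketch*. There are at most $(TN+1)^{3B}\le e^{6Bd}$ sketches. The number of marked rounds is binomial with mean $B$, so it exceeds $3B$ with probability at most $e^{(e-1)B-3B}\le e^{-B}$. Otherwise $\{(s,\pi_s):s\text{ marked}\}$ is a sketch, and it determines all the $\chi_t$.

It therefore suffices to fix a sketch, define $\chi_t$, $\phi_{t,\pi}$, $L_t$ and $u_t$ from it while keeping the actual weights $w^k_s$, and take a union bound. Each $\chi_t$ is now deterministic. Let $\mathbb E'_s$ condition on everything up to and including the choice of $\pi_s$. Since $\pi_sw^k_s=c^k_{s+1}-c^k_s$ and $\pi w_s^k\le1/k$, telescoping gives
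$$\sum_s\mathbb E'_s\,\phi_{t,\pi}(s)=L_t(\pi),\qquad\sum_s\mathbb E'_s\,\phi_{t,\pi}(s)^2\le\frac1{\mathsf{hi}}+\frac{u_t(\pi)}{\mathsf{lo}}.\tag{3}$$

For (a), fix one of the at most $e^{2Bd}$ sequences. We have $\eta|\Phi(s)|\le\eta B/\mathsf{lo}=1/2$. As $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\mathbb E'_s\exp\big(-\eta\Phi(s)-\eta^2\Phi(s)^2\big)\le\exp\big(-\eta\,\mathbb E'_s\Phi(s)\big).$$
By (3), the variable $\exp\big(\eta\sum_i\sigma_iL_{t_i}(\pi^i)-\eta\mathbf 1\cdot\Phi-\eta^2\|\Phi\|^2\big)$ has mean at most one. It exceeds $e^{9Bd}=e^{\eta B\varepsilon}$ with probability at most $e^{-9Bd}$. After the union bound, the failure probability is at most $e^{-Bd}$.

For (b), the variables $Y_s=\mathsf{lo}^2\phi_{t,\pi}(s)^2$ lie in $[0,1]$, so $\mathbb E'_se^{Y_s}\le\exp(2\mathbb E'_sY_s)$. By the same argument, except with probability $e^{-Bd}$, we have $\sum_sY_s\le2\sum_s\mathbb E'_sY_s+9Bd$ for all sketches, $t$ and $\pi$. Then (3) gives
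$$\eta\|\phi_{t,\pi}\|^2\le\frac{2\eta}{\mathsf{hi}}+\frac{2\eta u_t(\pi)}{\mathsf{lo}}+\frac{9Bd\eta}{\mathsf{lo}^2}=\frac2{B^2}+\frac{u_t(\pi)}B+\frac\varepsilon{4B}.\qquad∎$$

**Lemma 3.** *On the event of Lemma 2, some expert $e^\star$ satisfies*
$$|v_{e^\star,t}\cdot\phi_{t,\pi}-L_t(\pi)|\le b_t(\pi)\qquad\text{for all }t\in[T],\ \pi\in\Pi_t.$$

*Proof.* Start from $v=\mathbf 1$ and go through the rounds in order. In round $t$, as long as some $\pi\in\Pi_t$ and sign $\sigma$ satisfy $\sigma(L_t(\pi)-v\cdot\phi_{t,\pi})>b_t(\pi)$, record the corresponding patch and add its vector to $v$.

Suppose $B$ patches get recorded, with data $(t_i,\pi^i,\sigma_i)$. Put $\psi_i=\sigma_i\phi_{t_i,\pi^i}$. The $i$-th violation reads
$$\sigma_iL_{t_i}(\pi^i)-\mathbf 1\cdot\psi_i>\varepsilon+\eta\|\psi_i\|^2+2\eta\sum_{i'<i}\psi_{i'}\cdot\psi_i.$$
The right sides sum to $B\varepsilon+\eta\|\sum_i\psi_i\|^2$, contradicting Lemma 2(a). So the procedure finishes with fewer than $B$ patches, and their list is the required expert. ∎

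### B.2 The cost of optimism

**Lemma 4.** *We have*
$$\mathbb E\sum_tu_t(\pi_t)\le\tau\,\mathsf{hi}\,(\omega+1),\qquad\mathbb E\sum_t\big(L(\pi_t)-L_t(\pi_t)\big)\le\tau(\mathsf{lo}+1)+\frac{\tau T}{B^2}.$$

*Proof.* We argue at a fixed pair $(x,a)$ and then integrate. Let $\xi_t$ indicate that round $t$ is marked, and let $\tilde n_t=\sum_{s<t}\xi_s\pi_s/\tau$. The increments of $\tilde n_t$ are at most one, so $\sum_t\xi_t\pi_t(1-\chi_t)\le\tau(\omega+1)$. The coin $\xi_t$ has mean $1/\mathsf{hi}$ and is independent of $(\pi_t,\chi_t)$. This proves the first claim.

For the second, $L(\pi_t)-L_t(\pi_t)\le\langle\pi_t(1-c_t)\rangle$, and
$$1-c_t\le\mathbb 1\{n_t<\mathsf{lo}\}+\mathbb 1\{\tilde n_t\ge\omega,\ n_t<\mathsf{hi}\}.$$
We have $\sum_t\pi_t\mathbb 1\{n_t<\mathsf{lo}\}\le\tau(\mathsf{lo}+1)$. The process $\exp(\tilde n_t-2n_t/\mathsf{hi})$ is a supermartingale starting at one. Hence the second indicator has mean at most $e^{2-\omega}=B^{-2}$. Since $\pi_t\le\tau$, the claim follows. ∎

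### B.3 Finishing the proof

Work on the event of Lemma 2. Let $\widehat\pi=\pi_{e^\star,t}$, and let $\pi^\star\in\Pi_t$ attain $L^\star_t$. By Lemma 3 and (2),
$$L_t(\widehat\pi)-2b_t(\widehat\pi)\le v_{e^\star,t}\cdot\phi_{t,\widehat\pi}-b_t(\widehat\pi)\le v_{e^\star,t}\cdot\phi_{t,\pi^\star}-b_t(\pi^\star)\le L_t(\pi^\star)\le L^\star_t.$$
Set $M_t(\pi)=L_t(\pi)-2u_t(\pi)/B$. Lemma 2(b) gives $M_t(\widehat\pi)-L_t^\star\le4\varepsilon+4/B^2$. Off the event, $M_t(\pi)-L^\star_t\le1$ for every $\pi$.

The surrogate loss has mean $G_t(\pi)=M_t(\pi)/2+1/B$. Lemma 1 with $\Lambda=2Bd$ therefore yields
$$\mathbb E\sum_t\big(M_t(\pi_t)-L_t^\star\big)\le8\sqrt{2\tau TBd}+36dB^3+\frac{4T}{B^2}+3Te^{-B}.$$
By Lemma 4, $\mathbb E\sum_t(L(\pi_t)-M_t(\pi_t))=O(\tau T\log B/B^2)$. Adding the two bounds and using $2\sqrt{\tau TBd}\le dB^3+\tau T/B^2$ proves the first statement.

For the second, take $B=\lceil(\tau T\log T/d)^{1/5}\rceil$. If this lies outside $[2,\sqrt T]$, the claimed bound is $\Omega(T)$ and holds trivially. ∎

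## Appendix C. Proof of Theorem 2

We build a random instance whose hidden class has log-size $O(\log^3T)$, bound its regret, and then take independent copies. Symbols introduced in Section 3.2 and Appendices A and B are not carried over.

### C.1 Parameters

Let $\gamma=1/3$, and set
$$K=\lfloor\tau\rfloor-1,\qquad r=\Big\lfloor\frac d{C\log^3T}\Big\rfloor,\qquad J=\lfloor S_\star\rfloor,\qquad\Delta=\lceil T/J\rceil,\qquad h=\lceil\log_2(2J)\rceil,$$
$$m=\big\lceil50\sqrt{K\Delta/r}\,\big\rceil,\qquad\alpha=\frac1{4m},\qquad\lambda=\frac{K\alpha\Delta}r,\qquad\rho_k=2^{h+1}4^{-k}\alpha .$$
Split the horizon into $J$ phases of length at most $\Delta$.

Since $\tau/3\le K\le\tau$, the definition of $S_\star$ gives $KT/r\ge\frac13CJ^5\log^3T$ and $T/r\ge KJ^3$. For large $C$ it follows that $m\ge50\max\{hJ^2,KJ\}$ and $K\Delta/r\ge10^7$. As $\rho_0\le2J/m$, we obtain
$$4hJ\rho_0\le\tfrac12,\qquad K\rho_0\le\tfrac18,\qquad15\le\frac{\sqrt{K\Delta/r}}{204}\le\lambda\le\frac m{10^4}.\tag{4}$$
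Also $m\le51T$, and $T$ is large because $T\ge C\log^3T$.

### C.2 The construction

**Items.** With probability $1/r$ the context is uniform on $[T^5]$. Otherwise it is a *null* context, on which all actions have reward zero. An *item* is a pair $(x,a)\in[T^5]\times[K]$, and it carries a label $y(x,a)\in\{\pm1\}$.

Action $0$ has reward zero. Action $a\in[K]$ *bets* on the item $(x,a)$ and has reward $y(x,a)$. The item is then called *observed*. The loss is $(1-\text{reward})/2$. With $\mu$ uniform on the $K+1\le\tau$ actions, all policies are $\tau$-smooth.

**Homes.** Each item independently draws a *home*, and then a label whose mean depends on the home. Each phase $j\in[J]$ has its own complete binary tree of depth $h$, and the following homes.

| Home | Probability of each | Mean label |
|---|---|---|
| a *pool* for each node of depth $k\le h$ | $\rho_k$ | $\theta_k:=\gamma\mathbb 1\{k=h\}$ |
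| a *core* for each node of depth $k<h$ | $\rho_k/4$ | $-\gamma\mathbb 1\{k=h-1\}$ |
| $4^k-2^k$ *blanks* of level $k$, for each $k<h$ | $\rho_k$ | $0$ |
| one *filler* | $(s+\alpha)/2$ | $-1$ |

Here $s=h\rho_0+\rho_0/2+\alpha$ is the total probability of the first three rows.

For an event $E$ concerning one item, call $\mathbb P(E)$ its *mass* and $\mathbb E[y\mathbb 1_E]$ its *signed mass*. The first three rows have signed mass $\gamma\alpha$. With the filler, the homes of a phase have mean label exactly $-\gamma$ and total mass $\zeta\le4h\rho_0$. The remaining mass $1-J\zeta\ge1/2$ goes to one *free* home, with mean label $-\gamma$.

Let $R_j$ be the set of items with a home of phase $j$, and let $U_j$ be the complement of $R_1\cup\dots\cup R_{j-1}$. Each $U_j$ has mass at least $1/2$ and mean label $-\gamma$.

**Cells.** In phase $j$, the set $U_j$ is partitioned into *cells* of three kinds:

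- *private* cells $V_1,\dots,V_m$;
- for each level $0\le k<h$, a total of $4^k$ *shared* cells indexed by $\mathbb F_k\times\mathbb F_k$, where $\mathbb F_k$ is the field with $2^k$ elements and $\mathbb F_0$ is a single point;
- one leftover cell $\perp$.

Index $i\in[m]$ *owns* $V_i$ and, at each level $k$, the $2^k$ cells on the graph of a fixed function $\mathbb F_k\to\mathbb F_k$. We choose these functions so that two indices own at most $q=\lceil\log_2m\rceil$ common cells per level. If $2^k\le q$, any functions will do. Otherwise we take distinct polynomials of degree less than $q$.

**Assigning items to cells.** Draw the *good index* $i_j$ uniformly from $[m]$. For each $k<h$, match the depth-$k$ nodes of the tree with the level-$k$ cells owned by $i_j$, and match the level-$k$ blanks with the other level-$k$ cells. The cell of every leaf is $V_{i_j}$. The cell of the root's parent is, by convention, $\perp$.

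- An item in a core or a blank goes to the matching cell. An item in the filler goes to $\perp$.
- An item in $U_{j+1}$ goes to each $V_i$ with $i\ne i_j$ with probability $\alpha/(1-j\zeta)$, and otherwise to $\perp$. These choices are independent of everything else.
- An item in the pool of a node receives a *coin* in $\{\pm1\}$. It goes to the cell of that node if the coin is $+1$, and to the cell of the node's parent otherwise.

Only the coins depend on the exhaust. All other choices are made before the interaction.

**Coins.** Call phase $j$ *regular* if, at its start, at most $4J\lambda$ items of $U_j$ have been observed. Under the *target law*, the coins are independent. They are fair, with one exception: in a regular phase, an already observed item with label $y$ in a depth-$k$ pool receives $+1$ with probability
$$\frac{1+y\theta_k'}{2(1+y\theta_k)},\qquad\text{where }\theta'_k=\theta_k-2\gamma\,2^{k-h}.\tag{5}$$
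Such a coin has mean $y(\theta_k'-\theta_k)/(1+y\theta_k)$. This is at most $2^{k-h}$ in absolute value, so (5) is a probability.

**Menus.** A context is *retired* in phase $j$ if one of its items lies in a leaf pool of an earlier phase. Candidate $(j,i)$ is the following deterministic policy.

- On a retired context, it bets on the first such item.
- On any other non-null context, it bets on the first item lying in a phase-$j$ cell owned by $i$, if there is one.
- In all remaining cases it plays $0$.

The menu in phase $j$ consists of all candidates $(j',i)$ with $j'\le j$ and $i\in[m]$. So the menus grow, and there are $J\le S$ of them. Retirement prevents the learner from beating the menu by combining the good candidates of earlier phases.

### C.3 The exhaust is uninformative

Consider the joint law of the label and the phase-$j$ cell of one item drawn from the prior, given $i_j$. Call it the *fair law* if the item's coin is fair, and the *tilted law* if the coin follows (5).

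**Lemma 5.** *Under both laws, each level-$k$ shared cell has mass $\rho_k$ and mean label $0$, each private cell has mass $\alpha$, and each $V_i$ with $i\ne i_j$ has mean label $-\gamma$. The mean label of $V_{i_j}$ is $+\gamma$ under the fair law and $-\gamma$ under the tilted law. In particular, the tilted law does not depend on $i_j$. Under the fair law, the mass and mean label of $\perp$ do not depend on $i_j$, and that mean is at most $-\gamma$.*

*Proof.* The claims about blanks and about $V_i$ for $i\ne i_j$ are immediate.

Take the fair law. The cell of a node of depth $k<h$ receives its core, half of its own pool, and half of each child's pool. Its mass is $\rho_k/4+\rho_k/2+\rho_{k+1}=\rho_k$. For $k<h-1$ all these parts have mean zero. For $k=h-1$, the core has signed mass $-\gamma\rho_k/4$, which cancels the children's $\gamma\rho_h$. The cell $V_{i_j}$ receives half of each leaf pool, so it has mass $2^h\rho_h/2=\alpha$ and mean $\gamma$.

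Under (5), the part of a depth-$k$ pool with coin $+1$ still has mass $\rho_k/2$, but its mean is $\theta_k'$. So no mass moves, and signed mass
$$F_k=\tfrac12\rho_k(\theta_k-\theta_k')=2\gamma\alpha\,2^{-k}$$
moves from the cell of the node to the cell of its parent. An internal node loses $F_k$ and gains $2F_{k+1}=F_k$. The cell $V_{i_j}$ loses $2^hF_h=2\gamma\alpha$, which makes its mean $-\gamma$.

Finally, $\perp$ is what remains of $U_j$, and $U_j$ has mean $-\gamma$. This determines the mass and mean of $\perp$ under both laws. All other cells have mean at least $-\gamma$, so $\perp$ has mean at most $-\gamma$. ∎

We first analyze an *ideal process*, in which non-null contexts are drawn without replacement and the coins follow the target law exactly. We also give the learner extra information. At the start of phase $j$ it is told the cell of every item in $U_j$. At the end of the phase it is told $i_j$ and the home of every item in $R_j$. Its *view* is everything it has seen, including its own random bits. The menus are functions of the view.

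**Lemma 6.** *The following hold in the ideal process.*

*(a) Given the view at the end of phase $j-1$, the (home, label) pairs of the items are independent. For an item in $U_j$, the pair follows the prior conditioned on membership in $U_j$ and, if the item is observed, on its label. For an unobserved item outside $U_j$, the label follows the prior given its home.*

*(b) In a regular phase, $i_j$ is uniform given the view just after the cells are announced.*

*(c) Consider a non-null round $t$ of phase $j$, and condition on $i_j$ and the view, including $x_t$ and $a_t$ but not the reward. Each label $y(x_t,a)$ has the fair-law mean of its cell if the item is in $U_j$, and the mean of its home otherwise.*

*Proof.* The contexts, the good indices and the learner's random bits are independent of the homes and labels. The actions, and the regularity of each phase, are functions of the view. So the likelihood of a view factors over items.

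The factor of an item records its revealed home or its membership in $U_j$, its label if observed, and the probabilities of the cells it has been given. For an item in $U_j$, those probabilities depended on neither its particular home nor its label. For an unobserved item, they did not depend on its label. This proves (a).

Given this view and $i_j$, the items receive their phase-$j$ cells independently. An unobserved item follows the fair law conditioned on $U_j$. In a regular phase, an observed item follows the tilted law conditioned on $U_j$ and on its label. By Lemma 5, in both cases the distribution of the cell does not depend on $i_j$. This proves (b).

Contexts do not repeat, so the items of $x_t$ are unobserved and all earlier bets concerned other items. This proves (c). ∎

### C.4 Regret in the ideal process

Let $\mathcal R\in[-T,T]$ be the learner's total loss minus the total loss, on the same contexts, of following candidate $(j,i_j)$ in each phase $j$.

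**Lemma 7.** *In the ideal process, $\mathbb E\mathcal R\ge J\lambda/48$.*

*Proof.* A bet in phase $j$ is a *hit* if its item is in $V_{i_j}$. It is a *miss* if its item is in another private cell or in $\perp$. Let $Y_j$ and $Z_j$ count the hits and misses of phase $j$, and let $Y$ and $Z$ be their totals. A round is *favorable* if its context is neither null nor retired, exactly one of its items lies in a cell owned by $i_j$, and that cell is $V_{i_j}$.

*Step 1: accounting.* Apply Lemma 6(c). On a retired context, the good candidate has mean reward $\gamma$, no action has more, and a miss has at most $-\gamma$. On any other context, the good candidate has mean reward at least $\gamma\mathbb 1\{\text{favorable}\}$. There the learner's mean reward is $\gamma$ for a hit, at most $-\gamma$ for a miss, and at most $0$ otherwise. Converting rewards to losses,
$$\mathbb E\mathcal R\ge\tfrac16\big(\mathbb E\,\#\{\text{favorable rounds}\}-\mathbb EY+\mathbb EZ\big).\tag{6}$$

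*Step 2: favorable rounds.* Condition on the context sequence and the good indices. The items of the contexts arriving in phase $j$ are unobserved at its start, so their homes and cells are independent and follow the fair law. The cells owned by $i_j$ and the leaf pools of earlier phases have total mass at most $\alpha+2\rho_0+2J\alpha\le3\rho_0$. By (4), a round is favorable with probability at least $(K\alpha/r)(1-3K\rho_0)\ge K\alpha/(2r)$. Since $J\Delta\le2T$, the expected number of favorable rounds is at least $J\lambda/4$.

For the same reason, the number $A_j$ of rounds of phase $j$ whose context has an item in $V_{i_j}$ is binomial with mean at most $\lambda$. Using $(z-\lambda)_+\le z^2/(4\lambda)$ with $z=A_j-\mathbb EA_j$, we get $\mathbb E(A_j-2\lambda)_+\le1/4$. Note that $Y_j\le A_j$.

*Step 3: early hits.* Let $n=\lceil6\lambda\rceil\le7\lambda$. In a regular phase, let $Y_j'$ count the hits among the first $n$ bets on private cells. In other phases put $Y'_j=0$.

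Condition on the view in Lemma 6(b), and stop the phase after the $n$-th private bet. Let $N_i$ count the bets on $V_i$, and let $\mathbb P_i$ be the law of the stopped phase given $i_j=i$. Let $\mathbb P_0$ be the law in which labels in all private cells have mean $-\gamma$, and all other observations are distributed as under every $\mathbb P_i$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\tfrac13(\log2)\,\mathbb E_0N_i\le\tfrac14\mathbb E_0N_i.$$
Pinsker's inequality gives $\mathbb E_iN_i\le\mathbb E_0N_i+n\sqrt{\mathbb E_0N_i/8}$. Averaging over $i$, and using $\sum_iN_i\le n$ and (4),
$$\mathbb EY_j'\le\frac nm+n\sqrt{\frac n{8m}}\le0.07\lambda .$$

*Step 4: other hits are paid for by misses.* On every path,
$$Y_j\le Y_j'+\tfrac12Z_j+2\lambda\mathbb 1\{j\text{ is not regular}\}+\tfrac32(A_j-2\lambda)_+ .$$
If the phase is not regular, this follows from $Y_j\le A_j$. If it is regular and has at most $n$ private bets, then $Y_j=Y_j'$. Otherwise $Y_j+Z_j\ge6\lambda$, so $Y_j-\frac12Z_j\le\frac32(Y_j-2\lambda)\le\frac32(A_j-2\lambda)$.

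Every item of $U_j$ observed before phase $j$ was a miss. So if any phase is not regular, then $Z>4J\lambda$. The indicator terms therefore sum to at most $Z/2$. Hence $\mathbb EY-\mathbb EZ\le J(0.07\lambda+3/8)\le J\lambda/8$. Substituting into (6) completes the proof. ∎

### C.5 A small hidden class suffices

It remains to produce the coins within Assumption 1.

**Lemma 8.** *Let $P$ and $Q$ be laws on a finite set, with $Q>0$, and let $W=\sum_zP(z)^2/Q(z)$. For any integer $\Gamma\ge1$, one can select among $\Gamma^2$ independent draws from $Q$ so that the selected draw has law within total variation distance $2W/\Gamma$ of $P$.*

*Proof.* We may assume $W/\Gamma\le1/2$. Let $E=\{z:P(z)\le\Gamma Q(z)\}$. By Markov's inequality, $P(E)\ge1-W/\Gamma$. Accept each draw $z$ with probability $\mathbb 1_E(z)P(z)/(\Gamma Q(z))$, and select the first accepted draw, or any draw if there is none. An accepted draw has law $P(\cdot\mid E)$, which is within $W/\Gamma$ of $P$. No draw is accepted with probability at most $e^{-\Gamma/2}\le1/\Gamma\le W/\Gamma$. ∎

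Take $\Gamma=T^4$. Before the interaction, give each pool an independent *codebook* of $\Gamma^2$ uniformly random sign vectors indexed by the items. In the *real process*, contexts are i.i.d., and at the start of each phase the analyst picks the coins of each pool from its codebook by Lemma 8, with $P$ the target law.

**Lemma 9.** *In the real process, $\mathbb E\mathcal R\ge J\lambda/50$. Moreover, given the choices made before the interaction, all candidates lie in a fixed class of log-size at most $C_0\log^3T$, for a universal $C_0$.*

*Proof.* Consider a depth-$k$ pool of phase $j$ in the ideal process. Here $W=\prod(1+b^2)$, where $b$ ranges over the means of the coins. So $W=1$ unless the phase is regular, in which case each observed item in the pool contributes a factor of at most $1+4^{k-h}$.

In a regular phase there are at most $4J\lambda$ observed items in $U_j$. By Lemma 6(a), given the view at the end of phase $j-1$, they lie in this pool independently, each with probability at most
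$$\frac{\rho_k\cdot(2/3)}{(1/2)(1/3)}=4\rho_k.$$
Since $\rho_k4^{k-h}=\rho_h\le\alpha/J$, we get $\mathbb EW\le\exp(16\lambda\alpha)\le2$.

There are at most $J2^{h+1}\le8T$ pools. Couple the two processes pool by pool, using the independence of the codebooks. They differ with probability at most $8T\cdot4/\Gamma$, plus $T^2/T^5$ for a repeated context. So $\mathbb E\mathcal R$ changes by at most $66/T^2$, and the first claim follows from Lemma 7.

Now fix all choices made before the interaction. Each candidate is then determined by which codewords are selected.

- The cells owned by $i_j$ contain all cores and all pools of phase $j$, except for the items of the root pool with coin $-1$. So candidate $(j,i_j)$ depends only on the root's codeword.
- An index $i\ne i_j$ owns $V_i$ and some blanks, which are fixed, and at most $hq$ cells of tree nodes. Each such cell depends on three pools. So candidate $(j,i)$ depends on a fixed set of at most $3hq$ selections.

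The set of all possible candidates therefore has size at most $Jm\,\Gamma^{6hq}$. Since $h,q=O(\log T)$, its logarithm is $O(\log^3T)$. ∎

### C.6 Finishing the proof

Take $C\ge C_0$, and run $r$ independent copies of the real construction on disjoint sets of non-null contexts. In each round the context comes from a uniformly random copy, and counts as null for the others. A candidate is a tuple with one candidate from the current menu of each copy. The menus still grow, and there are $J\le S$ of them. The product class has log-size at most $rC_0\log^3T\le d$.

From the standpoint of one copy, the learner together with the other copies is a randomized learner for the problem of Section C.2. So Lemma 9 applies to each copy. The tuple of good candidates is on the menu and is determined before $x_t$ is drawn. Hence the regret, averaged over the choices made before the interaction, is at least the sum of the $r$ values of $\mathbb E\mathcal R$. By (4), this sum is at least
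$$\frac{rJ\lambda}{50}=\Omega\big(\sqrt{rJKT}\big)=\Omega\Big(\frac{\sqrt{S_\star\tau dT}}{\log^{3/2}T}\Big).$$
Some outcome of those choices attains at least the average. That outcome fixes the distribution $\mathcal D$, the hidden class $\Pi$ and the analyst. ∎
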